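# Stochastic Krasnoselskii-Mann Iterations: Exact Drift without Fixed Points or Vanishing Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what the Stochastic Krasnoselskii-Mann iterations compute when the expected operator need not have a fixed point. The iterates escape almost surely at exactly the speed of the noiseless method, even for a constant relaxation parameter, ergodic sampling and merely integrable noise. This law holds in a separable Banach space if and only if the dual space is strictly convex. In Hilbert spaces, the normalized iterates converge to the minimal displacement vector, and we give a rate and a central limit theorem when it is attained. Residuals are more fragile: under finite variance, the residual at a random iterate converges for every problem if and only if the nonincreasing relaxation parameters are $\mathcal O(k^{-1/2})$. Finally, we show that Stochastic Three-Operator Splitting, although biased, recovers the exact infeasibility certificate of the deterministic method.

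**Keywords.** Krasnoselskii-Mann Iterations, Minimal Displacement Vector, Law of Large Numbers, Infeasibility Detection, Stochastic Three-Operator Splitting.

**Mathematics Subject Classification.** 47H09, 47J26, 60F15, 46B20, 90C15.

## 1 Introduction

Let $(T_\xi)_{\xi\sim\mathcal D}$ be nonexpansive operators on a real separable Banach space $X$, and consider the problem
$$\text{Find } p\in\operatorname{Fix}(T),\qquad T=\mathbb E[T_\xi].$$
Cortild, Cartis and Peypouquet [4] analyze the following method in Hilbert spaces, requiring finite variance at one fixed point only.

> **Algorithm SKM** (Stochastic Krasnoselskii-Mann)
> **Require:** $x_0\in X$ and relaxation parameters $\lambda_k\in(0,1)$.
> **For** $k=0,1,\dots$, observe $\xi_k\sim\mathcal D$ and set $x_{k+1}=(1-\lambda_k)x_k+\lambda_kT_{\xi_k}x_k$.

We ask what this method does when there is no fixed point at which to make that assumption. Throughout, we write
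$$R_\xi=T_\xi-I,\qquad R=T-I,\qquad \delta=\inf_{x\in X}\|Rx\|,\qquad t_K=\sum_{k<K}\lambda_k.$$

In a Hilbert space, the closure $\overline{\operatorname{ran}}\,R$ has a unique element $v$ of least norm, the *minimal displacement vector* (often defined with the opposite sign). Without noise and for constant relaxation, both $x_K/t_K$ and $Rx_K$ converge to $v$ [1, 12]. A nonzero limit certifies that the problem has no solution.

Noise raises two difficulties. The variance can grow without bound along an escaping trajectory. Moreover, with constant relaxation the fluctuations never die out, and a nonlinear operator might convert them into drift.

**Motivation.** An empty fixed-point set can arise from a solvable problem. Stochastic Three-Operator Splitting addresses the inclusion $0\in(A+B+\mathbb E[C_\xi])x$, and its expected operator is shown in [4] to encode this inclusion when $B$ has a convex graph. For other $B$, the analysis there is conditional on $\operatorname{Fix}(T)\ne\emptyset$. Example 3.3 shows that this condition can fail for a solvable inclusion on the real line. One would therefore like to know whether the divergence of a run reflects the problem or the noise.

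**Contributions.** All results concern nonincreasing, nonsummable relaxation parameters.

1. If $X^*$ is strictly convex, then $\|x_K\|/t_K\to\delta$ almost surely, under a first moment and ergodic sampling (Theorem 2.7). Constant parameters are allowed. In Hilbert spaces and in $L^p$ for $1<p<\infty$, we obtain $x_K/t_K\to v$.
2. The condition on $X^*$ is necessary. In every other space, bounded additive noise can produce linear drift although $T$ has a fixed point (Theorem 2.8).
3. In Hilbert spaces, with independent samples of finite variance, we prove a rate and a central limit theorem when $v$ is attained (Theorem 2.13). Without attainment, we show that $\lambda_k=\mathcal O(k^{-1/2})$ is the exact condition for convergence of the random residual (Theorem 2.14).
4. For arbitrary maximally monotone $B$, the expected and the deterministic three-operator maps have the same closed displacement range (Theorem 3.5). The stochastic method therefore yields the exact certificate.

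**Comparison with Previous Works.** The guarantees of [4], and the later improvements in [14, 15], concern problems with a solution. For a single operator on a Banach space, the escape rate and its dependence on the geometry of the norm were studied by Kohlberg and Neyman [10] and by Plant and Reich [13]. The closest works involving several operators are the following.

- Gouëzel and Karlsson [6], extending [7, 8], treat ergodic products of nonexpansive maps, composed in the reverse order. They show that a random linear functional detects the escape rate. That rate is a subadditive limit and is not expressed through the expected operator. For relaxed maps and strictly convex $X^*$, we show that the functional is deterministic and compute the rate.
- Bauschke and Moursi [2] compute the closed displacement range of a finite composition of averaged maps in a Hilbert space. This corresponds to cyclic sampling. Corollary 3.2 identifies the separable Banach spaces in which their formula holds.
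- Paeng, Park and Ryu [11] prove convergence of the normalized iterates, with rates, for random coordinate updates in Hilbert spaces. Their variance is bounded by a multiple of the squared residual, but their sampled maps need not be nonexpansive, so neither model contains the other.

| Reference | Space | Sampling | Noise | Limit identified? |
|---|---|---|---|---|
| [10] | Banach | One operator | None | Yes |
| [2] | Hilbert | Cyclic | Finite family | Yes |
| [11] | Hilbert | I.i.d. coordinates | Bounded by residual | Yes |
| [6] | Banach | Ergodic | First moment | No |
| Thms 2.7, 2.8 | $X^*$ strictly convex (sharp) | Ergodic | First moment | Yes |

*Table 1: Results on the drift of nonexpansive iterations.*

**Structure.** Section 2 contains the assumptions and the main theorems. Section 3 treats Stochastic Gradient Descent, cyclic compositions and Stochastic Three-Operator Splitting. Technical lemmas are deferred to Appendix A.

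## 2 Convergence Results

We first construct a linear functional that bounds the drift from below, and then prove a matching upper bound. The finer estimates in Hilbert spaces come last.

### 2.1 Assumptions

**Assumption 2.1 (Problem Assumption).** Each $T_\xi\colon X\to X$ is nonexpansive, $\xi\mapsto T_\xi x$ is measurable for each $x$, and $\mathbb E\|T_\xi0\|<\infty$.

**Assumption 2.2 (Sampling and Parameter Assumption).** The sequence $(\xi_k)$ is stationary and ergodic with marginal $\mathcal D$. The point $x_0$ and the parameters $\lambda_k\in(0,1)$ are deterministic, $(\lambda_k)$ is nonincreasing, and $t_K\to\infty$.

Almost sure statements under Assumption 2.2 also apply to cyclic orders, random reshuffling and finite irreducible Markov chains. Each is obtained from a stationary ergodic sequence by conditioning on an initial phase or state of positive probability.

We may identify $\xi$ with the restriction of $T_\xi$ to a countable dense set, which is a point of a Polish space. We may thus assume that $(\xi_k)_{k\in\mathbb Z}$ is two-sided, with an invertible ergodic shift $\theta$ satisfying $\xi_k\circ\theta=\xi_{k+1}$.

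Let $\Phi$ be the set of convex $1$-Lipschitz functions on $X$ that vanish at $0$. It contains the functions
$$\phi_x(h)=\|x+h\|-\|x\|,\qquad x\in X.$$
Relaxation allows us to evaluate the noise at a point $z$ of our choice instead of at the current iterate.

**Lemma 2.3 (One-Step Inequality).** *For nonexpansive $U\colon X\to X$, $\lambda\in(0,1)$ and $x,z\in X$,*
$$\|(1-\lambda)x+\lambda Ux\|-\|x\|\le(1-\lambda)\,\phi_x\!\Big(\frac{\lambda}{1-\lambda}Uz\Big)+\lambda\,\phi_x(-z).$$

*Proof.* Subtract $\|x\|$ from both sides of $\|(1-\lambda)x+\lambda Ux\|\le\|(1-\lambda)x+\lambda Uz\|+\lambda\|x-z\|$. ∎

If $\phi_x$ were a fixed linear functional, the noise would average out of the right-hand side. The next lemma provides linearity in the limit. Recall that $X^*$ is *strictly convex* if its unit sphere contains no segment. For reflexive $X$, this is equivalent to Gâteaux differentiability of the norm of $X$ away from $0$.

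**Lemma 2.4 (Linearity at Infinity).** *Let $X^*$ be strictly convex, and let $u_n\in X$ and $s_n\to\infty$ satisfy $\limsup\|u_n\|/s_n\le1$.*

1. *At most one $f\in X^*$ satisfies $\|f\|\le1$ and $\liminf f(u_n)/s_n\ge1$.*
2. *If $\phi\in\Phi$ and $\limsup\phi(-u_n)/s_n\le-1$, then such an $f$ exists and $\phi=f$.*

*Proof.* The functionals in Item 1 form a convex subset of the unit sphere, so there is at most one.

For Item 2, the continuous convex function $\phi$ has a subgradient $g$ at any given $h$, and $\|g\|\le1$. Since $g(u_n)\ge\phi(h)-g(h)-\phi(-u_n)$, it satisfies Item 1. Hence one functional $f$ is a subgradient at every point. The subgradient inequalities at $0$ and at $h$ give $\phi(h)=f(h)$. ∎

The first half of the next proof is the resolvent argument of Kohlberg and Neyman [10]. The second half passes from $T$ to the individual samples.

**Lemma 2.5 (Samplewise Certificate).** *Let $X^*$ be strictly convex and let Assumption 2.1 hold. There is $f\in X^*$ with $\|f\|\le1$ such that*
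$$Y_\xi:=\inf_{z\in X}f(R_\xi z)\quad\text{is integrable and}\quad\mathbb E[Y_\xi]=\delta.$$
*In particular, $f(Rx)\ge\delta$ for all $x$.*

*Proof.* If $\delta=0$, take $f=0$. Let $\delta>0$. For $\varepsilon>0$, the contraction principle gives $z_\varepsilon$ with $Tz_\varepsilon=(1+\varepsilon)z_\varepsilon$, and $\varepsilon\|z_\varepsilon\|=\|Rz_\varepsilon\|\ge\delta$. For every $x$,
$$\|z_\varepsilon-Tx\|=\|Tz_\varepsilon-Tx-\varepsilon Tx\|-\varepsilon\|z_\varepsilon-Tx\|\le\|z_\varepsilon-x\|-\delta+2\varepsilon\|Tx\|.$$
By separability, there are $\varepsilon_n\to0$ such that, with $z_n=z_{\varepsilon_n}$, the functions $\phi_{z_n}$ converge pointwise to some $\phi\in\Phi$. The display gives $\phi(-Tx)\le\phi(-x)-\delta$, and hence $\phi(-T^k0)\le-k\delta$. On the other hand,
$$\|T^k0\|\le2\|x\|+k\|Rx\|\quad\text{for all }x, \tag{1}$$
so $\limsup\|T^k0\|/(k\delta)\le1$. By Lemma 2.4, $\phi$ is a linear functional $f$.

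Set $U_n(\xi)=\|z_n+T_\xi z_n\|-2\|z_n\|$. Jensen's inequality gives $\mathbb E[U_n]\ge\varepsilon_n\|z_n\|\ge\delta$. Lemma 2.3 with $\lambda=1/2$ gives
$$U_n(\xi)\le\phi_{z_n}(T_\xi z)+\phi_{z_n}(-z)\quad\text{for every }z.$$
Thus $U_n(\xi)\le\|T_\xi0\|$ and $\limsup_nU_n(\xi)\le Y_\xi\le\|T_\xi0\|$. The variable $Y_\xi$ is measurable, as the infimum may be taken over a countable dense set. By the reverse Fatou lemma, $\mathbb E[Y_\xi]\ge\delta$, so $Y_\xi$ is integrable. Conversely, $\mathbb E[Y_\xi]\le f(Rx)\le\|Rx\|$ for every $x$. ∎

### 2.2 Convergence Results

#### 2.2.1 Banach Setting

The main step is an upper bound for constant relaxation. We average the functions $\phi_x$ along the orbit, in the spirit of Karlsson and Ledrappier [7], and show that the limit is linear and deterministic.

**Lemma 2.6 (Expected Growth).** *Let $X^*$ be strictly convex and let Assumptions 2.1 and 2.2 hold. For $\lambda\in(0,1)$, set $S_k=I+\lambda R_{\xi_k}$ and $a_n=\mathbb E\|S_{n-1}\cdots S_00\|$. Then $\ell=\lim a_n/n$ exists and $\ell\le\lambda\delta$.*

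*Proof.* Let $b_0=0$ and $b_n=S_{-1}\cdots S_{-n}0$. Then $\mathbb E\|b_n\|=a_n$, and
$$\|b_n-b_k\|\le\|b_{n-k}\circ\theta^{-k}\|\quad(k\le n),\qquad b_{n+1}\circ\theta=S_0b_n. \tag{2}$$
By Theorem A.1 applied with $\theta^{-1}$, the limit $\ell$ exists and $\|b_n\|/n\to\ell$ almost surely and in $L^1$. We may assume $\ell>0$.

Apply Lemma A.3 to $\bar\phi_N=\frac1N\sum_{n<N}\phi_{b_n}$. It gives a random $\phi\in\Phi$ and deterministic convex combinations $\psi_j$ of $\{\bar\phi_N:N\ge j\}$ such that
$$\mathbb E[\psi_j(h)]\to\mathbb E[\phi(h)]\quad\text{for every integrable random vector }h. \tag{3}$$

*Step 1: $\phi$ is linear.* By (2), $\mathbb E[\phi_{b_n}(-b_k)]\le a_{n-k}-a_n$ for $n\ge k$. The sum over $n$ telescopes, so $\limsup_N\mathbb E[\bar\phi_N(-b_k)]\le-k\ell$. By (3), $\mathbb E[\phi(-b_k)]\le-k\ell$.

The nonnegative variable $(\phi(-b_k)+\|b_k\|)/k$ therefore has mean at most $a_k/k-\ell$, which tends to $0$. Hence $\phi(-b_k)/k\to-\ell$ in $L^1$. Choose a deterministic infinite set $\mathcal K\subset\mathbb N$ along which both $\phi(-b_k)/k$ and $\phi(-b_{k+1})/k$ tend to $-\ell$ almost surely. By Lemma 2.4, $\phi$ is almost surely a linear functional $g$. It is the only element of the dual unit ball with $\liminf_{k\in\mathcal K}g(b_k)/k\ge\ell$.

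*Step 2: $g$ is deterministic.* Let $g'$ be the random functional obtained from $g$ by applying the shift $\theta$. Shifting the limit $g(b_{k+1})/k\to\ell$ and using (2), we get $g'(S_0b_k)/k\to\ell$ almost surely along $\mathcal K$. Moreover,
$$(1-\lambda)g'(b_k)=g'(S_0b_k)-\lambda g'(T_{\xi_0}b_k)\ge g'(S_0b_k)-\lambda\|b_k\|-\lambda\|T_{\xi_0}0\|.$$
Since $\lambda<1$, it follows that $\liminf_{k\in\mathcal K}g'(b_k)/k\ge\ell$. Thus $g'=g$ almost surely. By ergodicity, $g(h)$ is almost surely constant for each $h$ in a countable dense set, so $g$ is deterministic.

*Step 3: conclusion.* Fix $z\in X$. Lemma 2.3 with $x=b_n$ and $U=T_{\xi_0}$ bounds $a_{n+1}-a_n$. Averaging over $n<N$ gives
$$\frac{a_N}{N}\le(1-\lambda)\,\mathbb E\Big[\bar\phi_N\Big(\frac{\lambda}{1-\lambda}T_{\xi_0}z\Big)\Big]+\lambda\,\mathbb E[\bar\phi_N(-z)].$$
We pass to the combinations $\psi_j$ and use (3). As $g$ is linear and deterministic, we obtain $\ell\le\lambda g(Tz-z)\le\lambda\|Rz\|$. It remains to take the infimum over $z$. ∎

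**Theorem 2.7 (Strong Law for the Drift).** *Let $X^*$ be strictly convex, let Assumptions 2.1 and 2.2 hold, and let $f$ be as in Lemma 2.5. The iterates of Algorithm SKM satisfy, almost surely,*
$$\lim_{K\to\infty}\frac{\|x_K\|}{t_K}=\lim_{K\to\infty}\frac{f(x_K)}{t_K}=\delta.$$
*If $X$ is also uniformly convex, then $x_K/t_K$ converges in norm, almost surely, to the unique element $v$ of least norm in $\overline{\operatorname{ran}}\,R$.*

*Proof.* *Lower bound.* By Lemma 2.5,
$$f(x_K-x_0)=\sum_{k<K}\lambda_kf(R_{\xi_k}x_k)\ge\sum_{k<K}\lambda_kY_{\xi_k}.$$
Lemma A.2 then gives $\liminf f(x_K)/t_K\ge\delta$ almost surely.

*Upper bound.* Let $\lambda=\lim\lambda_k\in[0,1)$. For $z\in X$, define
$$u_0=0,\qquad u_{i+1}=u_i+R_{\xi_i}(z+\lambda u_i). \tag{4}$$
By Lemma A.4, $\limsup\|x_K\|/t_K\le\mathbb E\|u_m\|/m$ almost surely, for each $z$ and each $m\ge1$.

If $\lambda>0$, take $z=0$. Then $\mathbb E\|u_m\|=a_m/\lambda$, and Lemma 2.6 gives $\lim\mathbb E\|u_m\|/m\le\delta$.

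If $\lambda=0$, then $u_m/m=\frac1m\sum_{i<m}R_{\xi_i}z\to Rz$ in $L^1$. Here we use the ergodic theorem, which extends to Bochner integrable vectors by approximation with simple functions. We then let $z$ run through a sequence with $\|Rz\|\to\delta$.

In both cases $\limsup\|x_K\|/t_K\le\delta$. As $f(x_K)\le\|x_K\|$, the first claim follows.

*Convergence in norm.* The case $\delta=0$ is immediate. If $\delta>0$, uniform convexity implies that every sequence $(w_n)$ with $\|w_n\|\to\delta$ and $f(w_n)\to\delta$ is Cauchy. By interlacing, all such sequences have the same limit $v$. Both $(x_K/t_K)$ and every norm-minimizing sequence in $\overline{\operatorname{ran}}\,R$ are of this kind. ∎

We now show that the condition on $X^*$ cannot be weakened. To cover nonreflexive spaces, the construction uses an almost straight curve, a device taken from [10].

**Theorem 2.8 (Necessity of Strict Convexity).** *Suppose that $X^*$ is not strictly convex, and let $\lambda_k\equiv\lambda\in(0,1)$. There are a nonexpansive $T$ with $T0=0$ and a vector $h$ such that, for $T_\pm x=Tx\pm h$ and every sequence of signs,*
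$$\liminf_{K\to\infty}\|x_K\|/t_K\ge\lambda/4.$$
*For independent fair signs, the expected operator is $T$, and $\delta=0$.*

*Proof.* There are $g,e\in X^*$ with $e\ne0$ and $\|g\|=\|g\pm e\|=1$. They are linearly independent, so some $h$ satisfies $g(h)=0$ and $e(h)=1$. The function $p=g+|e|=\max(g+e,g-e)$ is $1$-Lipschitz and vanishes at $0$.

Let $\varepsilon=\lambda/8$. For $n\ge1$, choose a unit vector $w_n$ with $g(w_n)\ge1-\varepsilon2^{-n}$. Since $p(w_n)\le1$, we have $|e(w_n)|\le\varepsilon2^{-n}$. Let $\gamma\colon\mathbb R\to X$ be the $1$-Lipschitz curve that vanishes on $(-\infty,0]$ and has velocity $w_n$ on $(n-1,n)$. Then $g(\gamma(s))\ge s-\varepsilon$ and $|e(\gamma(s))|\le\varepsilon$ for all $s$.

The map $T=\gamma\circ p$ is nonexpansive and fixes $0$. Applying $g$ and $e$ to the update gives
$$g(x_{k+1})\ge g(x_k)+\lambda\big(|e(x_k)|-\varepsilon\big),\qquad|e(x_{k+1})|+|e(x_k)|\ge\lambda(1-\varepsilon).$$
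Summing over $k$, we obtain $\liminf g(x_K)/(\lambda K)\ge\lambda(1-\varepsilon)/2-\varepsilon\ge\lambda/4$. ∎

**Remark 2.9.** Relaxation is needed even on $\mathbb R$. The maps $T_\pm x=\pm(|x|+1)$ have mean $T=0$, yet $\lambda_k\equiv1$ gives $|x_K|=|x_0|+K$.

#### 2.2.2 Hilbert Setting

In this subsection, Assumptions 2.1 and 2.2 hold together with the following one.

**Assumption 2.10 (Variance Assumption).** The space $X$ is a Hilbert space, the $\xi_k$ are independent, and $\sigma(x)^2:=\mathbb E\|(T_\xi-T)x\|^2$ is finite at some point $x$.

We write $\mathbb E_k$ for the expectation given $\xi_0,\dots,\xi_{k-1}$, and set
$$\kappa(x)^2=\|Rx\|^2-\delta^2,\qquad\Delta(x,y)=\|x-y\|^2-\|Tx-Ty\|^2\ge0.$$
If $\delta>0$, then $f(v)=\|v\|=\delta$, so $f=\langle v/\delta,\cdot\rangle$. Hence $\langle Rx,v\rangle\ge\delta^2$ in all cases, which gives
$$\|Rx-v\|\le\kappa(x). \tag{5}$$
Keeping the negative term that is dropped in the Variance Transfer Lemma of [4], we have
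$$|\sigma(x)-\sigma(y)|^2\le\mathbb E\|T_\xi x-T_\xi y\|^2-\|Tx-Ty\|^2\le\Delta(x,y). \tag{6}$$
In particular, $\sigma$ is finite everywhere. As in [4, 11], we compare the iterates with a noiseless trajectory,
$$y_0=z,\qquad y_{k+1}=y_k+\lambda_kRy_k,$$
where $z$ is arbitrary. Along it, the variance grows at most linearly in $t_k$.

**Lemma 2.11 (Variance along a Trajectory).** *For all $k$, it holds that $\kappa(y_k)\le\kappa(z)$ and $\sigma(y_k)\le\sigma(z)+\kappa(z)\sqrt{t_k}$.*

*Proof.* We have $Ry_{k+1}=(1-\lambda_k)Ry_k+(Ty_{k+1}-Ty_k)$. By convexity of the squared norm,
$$\|Ry_{k+1}\|^2\le(1-\lambda_k)\|Ry_k\|^2+\lambda_k^{-1}\|Ty_{k+1}-Ty_k\|^2=\|Ry_k\|^2-\lambda_k^{-1}\Delta(y_{k+1},y_k).$$
This proves the first claim. By (6) and the Cauchy-Schwarz inequality,
$$\sigma(y_k)-\sigma(z)\le\sum_{i<k}\sqrt{\lambda_i\big(\kappa(y_i)^2-\kappa(y_{i+1})^2\big)}\le\kappa(z)\sqrt{t_k}.\qquad∎$$

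**Lemma 2.12 (Decrease Inequality).** *For all $z\in X$ and $K\ge1$,*
$$\mathbb E\|x_K-y_K\|^2+(1-\lambda_0)\sum_{k<K}\lambda_k\,\mathbb E\Big[\|Rx_k-Ry_k\|^2+\tfrac12\Delta(x_k,y_k)\Big]\le M_K(z),$$
*where*
$$M_K(z)=\|x_0-z\|^2+\frac{2}{1-\lambda_0}\sum_{k<K}\lambda_k^2\big(\sigma(z)+\kappa(z)\sqrt{t_k}\big)^2.$$

*Proof.* Write $\Delta_k=\Delta(x_k,y_k)$. By unbiasedness,
$$\mathbb E_k\|x_{k+1}-y_{k+1}\|^2=\|x_k-y_k\|^2-\lambda_k\Delta_k-\lambda_k(1-\lambda_k)\|Rx_k-Ry_k\|^2+\lambda_k^2\sigma(x_k)^2.$$
By (6) and Young's inequality,
$$\sigma(x_k)^2\le\frac{1+\lambda_k}{1-\lambda_k}\,\sigma(y_k)^2+\frac{1+\lambda_k}{2\lambda_k}\,\Delta_k.$$
The total coefficient of $\Delta_k$ is then $-\lambda_k(1-\lambda_k)/2$. We conclude by using Lemma 2.11 and $\lambda_k\le\lambda_0$, taking expectations and summing. ∎

**Theorem 2.13 (Rate and Central Limit Theorem).** *Let $\lambda_k\equiv\lambda$, and suppose that $Rz=v$ for some $z$. Then*
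$$\mathbb E\Big\|\frac{x_K-x_0}{\lambda K}-v\Big\|^2\le\frac{4\|x_0-z\|^2}{\lambda^2K^2}+\frac{8\sigma(z)^2}{(1-\lambda)K}.$$
*If $\delta>0$, then $Y_\xi=\langle v/\delta,R_\xi z\rangle$ almost surely, and*
$$\mathbb E\Big|\,\|x_K\|-\lambda\sum_{k<K}Y_{\xi_k}\Big|=\mathcal O(\ln K).$$
*Consequently, $\sqrt K\big(\|x_K\|/(\lambda K)-\delta\big)$ converges in law to $\mathcal N(0,\operatorname{Var}Y_\xi)$.*

The limiting variance does not depend on $\lambda$. It equals that of a sample mean computed with knowledge of both $z$ and $v$.

*Proof.* Since $\kappa(z)=0$, Lemma 2.11 and (5) give $Ry_k=v$ and $y_k=z+t_kv$. With $e_k=x_k-y_k$, we have $x_K-x_0-t_Kv=e_K-e_0$. By Lemma 2.12, $\mathbb E\|e_K-e_0\|^2\le4M_K(z)$, which is the first claim.

Let $\delta>0$. We have $Y_\xi\le f(R_\xi z)$, and both sides have mean $\delta$, so they agree almost surely. Now decompose
$$\|x_K-z\|-\lambda\sum_{k<K}Y_{\xi_k}=f(x_0-z)+\big[\|x_K-z\|-f(x_K-z)\big]+\lambda\sum_{k<K}\big[f(R_{\xi_k}x_k)-Y_{\xi_k}\big].$$
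All brackets are nonnegative. Applying $2t_K\delta\|u\|\le\|u\|^2+t_K^2\delta^2$ to $u=x_K-z=t_Kv+e_K$ bounds the first bracket by $\|e_K\|^2/(2t_K\delta)$. Its mean is therefore bounded.

The $k$-th bracket in the sum has mean $\mathbb E\langle Rx_k-v,v\rangle/\delta$. From $\Delta(x,y)=-2\langle Rx-Ry,x-y\rangle-\|Rx-Ry\|^2$, we get
$$2t_k\langle Rx_k-v,v\rangle=\Delta(x_k,y_k)-\Delta(x_k,z)\le\Delta(x_k,y_k).$$
Lemma 2.12 gives $\sum_{k<K}\mathbb E[\Delta(x_k,y_k)]=\mathcal O(K)$. Each block $2^j\le k<2^{j+1}$ thus contributes $\mathcal O(1)$, which proves the logarithmic bound. The last claim follows from the classical central limit theorem. ∎

We turn to residuals. Let $N_K$ be independent of the samples, with $\mathbb P(N_K=k)=\lambda_k/t_K$ for $k<K$. By (5) and Lemmas 2.11 and 2.12,
$$\mathbb E\|Rx_{N_K}-v\|^2\le2\kappa(z)^2+\frac{2M_K(z)}{(1-\lambda_0)t_K}\quad\text{for all }z. \tag{7}$$
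If $v$ is attained, and in particular if $T$ has a fixed point, we may take $\kappa(z)=0$. Every schedule with $\lambda_k\to0$ then gives convergence. Without attainment, a threshold appears.

**Theorem 2.14 (Threshold for the Residual).** *For parameters as in Assumption 2.2, the following are equivalent.*

1. *It holds that $\lambda_k=\mathcal O(k^{-1/2})$.*
2. *It holds that $\mathbb E\|Rx_{N_K}-v\|^2\to0$ for every problem satisfying Assumptions 2.1 and 2.10.*

*If Item 1 fails, there are two equally likely operators on $\mathbb R^2$ with $v=0$ for which both $\mathbb E\|Rx_{N_K}\|^2$ and $\mathbb E\|Rx_K\|^2$ are unbounded.*

*Proof.* Item 1 is equivalent to $\Gamma:=\sup_k\lambda_kt_k<\infty$. Indeed, $t_k\ge k\lambda_k$, while Item 1 implies $t_k=\mathcal O(\sqrt k)$.

*Sufficiency.* If $\Gamma<\infty$, then $\sum_{k<K}\lambda_k^2=o(t_K)$ and $\sum_{k<K}\lambda_k^2t_k\le\Gamma t_K$. By (7),
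$$\limsup_{K\to\infty}\mathbb E\|Rx_{N_K}-v\|^2\le\Big(2+\frac{8\Gamma}{(1-\lambda_0)^2}\Big)\kappa(z)^2.$$
Item 2 follows because $\inf\kappa=0$.

*Necessity.* Let $\Gamma=\infty$, and set $c_j=2^{-j-1}$ for $j\ge1$. Choose increasing indices $K_j$ such that $\tau_j=t_{K_j}$ satisfies $c_j^6\lambda_{K_j}\tau_j\ge32j$. In particular, $\tau_j\ge32$. Define
$$\beta=\sum_{j\ge1}\frac{c_j}{\sqrt{\tau_j}}\mathbf 1_{[0,\tau_j]},\qquad\alpha(s)=\int_{-\infty}^s\beta,\qquad q(s)=\int_s^\infty\beta^2.$$
Then $0\le\beta\le1/2$ and $\|\beta\|_{L^2}\le1/2$. Set
$$T_\pm(s,u)=\big(s+q(s),\ \pm\alpha(s)\big).$$
These maps depend only on $s$, and are nonexpansive because $(1-\beta^2)^2+\beta^2\le1$. We have $R(s,u)=(q(s),-u)$, and $q(s)\to0$ as $s\to\infty$, so $v=0$.

Start at $x_0=0$ and write $x_k=(s_k,u_k)$ and $m_k=\mathbb E[u_k^2]$. The sequence $(s_k)$ is deterministic, and
$$s_{k+1}=s_k+\lambda_kq(s_k),\qquad m_{k+1}=(1-\lambda_k)^2m_k+\lambda_k^2\alpha(s_k)^2.$$
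Fix $j$ and let $k\le K_j$. Since $q\le1/4$, we have $0\le s_k\le\tau_j/4$. Hence $q(s_k)\ge c_j^2/2$, and so $s_k\ge c_j^2t_k/2$. If also $t_k\ge\tau_j/2$, then $\alpha(s_k)\ge c_j^3\sqrt{\tau_j}/4$ and $\lambda_k\alpha(s_k)^2\ge2j$. For these $k$,
$$j-m_{k+1}\le(1-\lambda_k)^2(j-m_k).$$
The first such index has $t_k\le\tau_j/2+1$. Therefore $m_k\ge(1-e^{-2})j\ge j/2$ whenever $k\le K_j$ and $t_k\ge\tau_j/2+2$. The index $N_{K_j}$ falls in this range with probability at least $1/2-3/\tau_j\ge1/4$. We conclude that $\mathbb E\|Rx_{K_j}\|^2\ge j/2$ and $\mathbb E\|Rx_{N_{K_j}}\|^2\ge j/8$. ∎

## 3 Special Cases

We give three applications. Below, $\mathcal H$ denotes a real separable Hilbert space.

### 3.1 Stochastic Gradient Descent

Let $F_\xi\colon\mathcal H\to\mathbb R$ be convex and $L$-smooth, with gradients that are measurable and integrable in $\xi$. Let $F=\mathbb E[F_\xi]$ satisfy $\nabla F=\mathbb E[\nabla F_\xi]$. We allow $F$ to be unbounded below.

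**Corollary 3.1 (Application to SGD).** *Let $(\xi_k)$ be stationary and ergodic, and let $(\gamma_k)\subset(0,2/L)$ be nonincreasing and nonsummable. The iterates $x_{k+1}=x_k-\gamma_k\nabla F_{\xi_k}(x_k)$ satisfy*
$$\frac{x_K}{\sum_{k<K}\gamma_k}\to-g_*\quad\text{almost surely},$$
*where $g_*$ is the element of least norm in $\overline{\operatorname{ran}}\,\nabla F$.*

*Proof.* Apply Theorem 2.7 to the nonexpansive maps $T_\xi=I-\frac2L\nabla F_\xi$, with $\lambda_k=L\gamma_k/2$. ∎

### 3.2 Cyclic Compositions

A map is *averaged* if it equals $(1-\lambda)I+\lambda U$ for a nonexpansive $U$ and some $\lambda\in(0,1)$. In Hilbert spaces, the identity below is [2, Proposition 3.4].

**Corollary 3.2 (Displacement Range of a Composition).** *The space $X^*$ is strictly convex if and only if all averaged maps $S_1,\dots,S_m$ on $X$ satisfy*
$$\overline{\operatorname{ran}}\,(S_m\cdots S_1-I)=\overline{\operatorname{ran}(S_1-I)+\dots+\operatorname{ran}(S_m-I)}.$$

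*Proof.* Write $P=S_m\cdots S_1$. The inclusion $\subseteq$ always holds, by telescoping.

Let $X^*$ be strictly convex and let $u=\sum_i(S_iz_i-z_i)$. Replacing $S_m$ by the averaged map $S_m-u$, we may assume $u=0$. Write $S_i=I+\lambda R_i$ with a common $\lambda\in(0,1)$ and each $I+R_i$ nonexpansive. For the uniform distribution on the indices, Lemma 2.5 gives
$$\delta=\frac1m\sum_iY_i\le\frac1mf\Big(\sum_iR_iz_i\Big)=0.$$
Theorem 2.7 with cyclic sampling yields $\|P^n0\|=o(n)$. Lemma 2.5 for the single operator $P$ yields $\|P^n0\|\ge n\inf_x\|Px-x\|$. Hence $0\in\overline{\operatorname{ran}}\,(P-I)$.

If $X^*$ is not strictly convex, take $S_\pm=\frac12(I+T_\pm)$ from Theorem 2.8 with $\lambda=1/2$. Since $S_+0+S_-0=0$, the right-hand side contains $0$. The orbits of $S_-S_+$ grow linearly, so by (1) the left-hand side does not. ∎

### 3.3 Stochastic Three-Operator Splitting

Let $A$ and $B$ be maximally monotone on $\mathcal H$. Let the operators $C_\xi$ be $\tau$-cocoercive and measurable in $\xi$, with $\mathbb E\|C_\xi0\|^2<\infty$. Then $C=\mathbb E[C_\xi]$ is $\tau$-cocoercive, and $V(y)=\mathbb E\|(C_\xi-C)y\|^2$ is finite for all $y$. For $\rho\in(0,2\tau)$, the method STOS of [4] is Algorithm SKM with
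$$T_\xi=I-J_{\rho A}+J_{\rho B}\circ(2J_{\rho A}-I-\rho C_\xi\circ J_{\rho A}),$$
where $J_{\rho A}=(I+\rho A)^{-1}$.

Replacing $C_\xi$ by $C$ gives the Davis-Yin operator $T_{\det}$. All these maps are nonexpansive, and $T_{\det}$ has a fixed point exactly when $A+B+C$ has a zero [5]. Set $R_{\det}=T_{\det}-I$. Since $J_{\rho B}$ may be nonlinear, $T=\mathbb E[T_\xi]$ differs from $T_{\det}$ in general.

**Example 3.3.** On $\mathbb R$, let $A$ and $B$ be the normal cones of $[0,\infty)$ and $(-\infty,0]$, and let $C_\xi\equiv\xi\sim\mathcal N(0,1)$. Then $0$ is a zero of $A+B+C$. However,
$$Rx=\mathbb E[\min(|x|-\rho\xi,0)]-\max(x,0)<0\quad\text{for all }x,$$
so $\operatorname{Fix}(T)=\emptyset$.

The two operators nevertheless satisfy a joint monotonicity inequality, up to a variance term.

**Lemma 3.4 (Link between the Two Operators).** *For all $x,x'\in\mathcal H$,*
$$\langle Rx-R_{\det}x',x-x'\rangle\le\frac{\rho^2}{2}\min\{V(J_{\rho A}x),V(J_{\rho A}x')\}.$$

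*Proof.* Let $y=J_{\rho A}x$ and $y'=J_{\rho A}x'$. Set
$$\hat x=x-x',\qquad\hat y=y-y',\qquad\hat c=\rho(C_\xi y-Cy'),\qquad r=R_\xi x-R_{\det}x'.$$
The two inputs of $J_{\rho B}$ differ by $2\hat y-\hat x-\hat c$, and its two outputs differ by $\hat y+r$. Monotonicity of $A$ and of $B$ thus gives
$$\langle\hat y,\hat x-\hat y\rangle\ge0,\qquad\langle\hat y+r,\ \hat y-r-\hat x-\hat c\rangle\ge0.$$
Adding these inequalities, we get
$$\langle r,\hat x\rangle\le-\|r\|^2-\langle r,\hat c\rangle-\langle\hat y,\hat c\rangle\le\tfrac14\|\hat c\|^2-\langle\hat y,\hat c\rangle.$$
Write $\hat c=d+n$, where $n$ is either $\rho(C_\xi-C)y$ or $\rho(C_\xi-C)y'$. Accordingly, $d$ is $\rho(Cy-Cy')$ or $\rho(C_\xi y-C_\xi y')$. In both cases $\mathbb E[n]=0$, and cocoercivity gives $\langle\hat y,d\rangle\ge\frac12\|d\|^2$. Since $\frac14\|\hat c\|^2\le\frac12\|d\|^2+\frac12\|n\|^2$, we obtain $\langle r,\hat x\rangle\le\frac12\|n\|^2-\langle\hat y,n\rangle$. Taking expectations proves the claim. ∎

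We combine this with the regularization argument of Brezis and Haraux [3].

**Theorem 3.5 (Equality of Displacement Ranges).** *The sets $\operatorname{ran}R$ and $\operatorname{ran}R_{\det}$ have the same closure and the same interior.*

*Proof.* Let $(P,Q)$ be $(R,R_{\det})$ in either order. By Lemma 3.4, each $x'$ has a finite constant $c(x')$ such that
$$\langle Px-Qx',x-x'\rangle\le c(x')\quad\text{for all }x.$$
Fix $u\in\mathcal H$. For $\varepsilon\in(0,1]$, the contraction principle gives $x_\varepsilon$ with $Px_\varepsilon=u+\varepsilon x_\varepsilon$. Whenever $Qx'=u-h$, the inequality above yields
$$\langle h,x_\varepsilon\rangle+\frac\varepsilon2\|x_\varepsilon\|^2\le c(x')+\langle h,x'\rangle+\frac12\|x'\|^2. \tag{8}$$

If $u\in\operatorname{ran}Q$, take $h=0$. Then $\varepsilon x_\varepsilon\to0$ as $\varepsilon\to0$, so $u\in\overline{\operatorname{ran}}\,P$.

If $u$ is interior to $\operatorname{ran}Q$, then (8) applies to every sufficiently small $h$. By the uniform boundedness principle, $(x_\varepsilon)$ is bounded. The demiclosedness principle for the nonexpansive map $I+P-u$ shows that every weak cluster point as $\varepsilon\to0$ solves $Px=u$. Exchanging $P$ and $Q$ completes the proof. ∎

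Theorems 2.7 and 3.5 give the following result, with no condition on the graph of $B$.

**Corollary 3.6 (Application to STOS).** *Under Assumption 2.2, the normalized STOS iterates $x_K/t_K$ converge almost surely to the minimal displacement vector of $T_{\det}$. A nonzero limit therefore certifies that $A+B+C$ has no zero. Moreover, if $0$ is interior to $\operatorname{ran}R_{\det}$, then $\operatorname{Fix}(T)\ne\emptyset$.*

## 4 Conclusion

Stochastic Krasnoselskii-Mann iterations drift at the rate prescribed by their expected operator. This requires no fixed point, variance, independence or decay of the parameters, and it holds precisely in the separable Banach spaces with a strictly convex dual. In Hilbert spaces, recovering the same information from the random residual requires parameters that are $\mathcal O(k^{-1/2})$. For Stochastic Three-Operator Splitting, the bias can remove all fixed points, but it cannot change the drift.

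**Outlook.** The positive part of Theorem 2.14 concerns a random iterate. We have not determined which schedules make the last residual converge to $v$ almost surely. The fluctuations of $\|x_K\|$ when $v$ is not attained also remain to be described.

## Appendix A: Auxiliary Results

We use Kingman's theorem [9] in the following form.

**Theorem A.1 (Subadditive Ergodic Theorem).** *Let $\vartheta$ be an ergodic measure-preserving map, and let $Z_n\ge0$ be integrable with $Z_n\le Z_k+Z_{n-k}\circ\vartheta^k$ for $k\le n$. Then $\lim\mathbb E[Z_n]/n$ exists, and $Z_n/n$ converges to it almost surely and in $L^1$.*

**Lemma A.2.** *Let Assumption 2.2 hold, let $W$ be an integrable random variable, and set $W_k=W\circ\theta^k$. The following hold almost surely.*

1. *It holds that $t_K^{-1}\sum_{k<K}\lambda_kW_k\to\mathbb E[W]$.*
2. *If $\eta_k\in[0,2]$ and $\sum_{k<K}\lambda_k\eta_k=o(t_K)$, then $\sum_{k<K}\lambda_k\eta_k|W_k|=o(t_K)$.*

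*Proof.* By Birkhoff's theorem, $A_n=\frac1n\sum_{k<n}W_k\to\mathbb E[W]$. Summation by parts gives
$$\sum_{k<K}\lambda_kW_k=K\lambda_KA_K+\sum_{n=1}^Kn(\lambda_{n-1}-\lambda_n)A_n.$$
The weights are nonnegative and sum to $t_K\to\infty$, which proves Item 1. For Item 2, use $\eta_k|W_k|\le M\eta_k+2|W_k|\mathbf 1_{\{|W_k|>M\}}$, apply Item 1, and let $M\to\infty$ through the integers. ∎

**Lemma A.3.** *Let $(\bar\phi_N)$ be random elements of $\Phi$. There are a random $\phi\in\Phi$ and finite convex combinations $\psi_j$ of $\{\bar\phi_N:N\ge j\}$, with deterministic weights, for which (3) holds.*

*Proof.* Let $(h_i)$ be dense in $X$. The vectors $\big(2^{-i}\bar\phi_N(h_i)/(1+\|h_i\|)\big)_i$ are bounded in the Hilbert space $L^2(\Omega;\ell^2)$. By weak compactness and Mazur's lemma, suitable convex combinations of their tails converge in norm. After passing to a subsequence, they converge almost surely.

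The corresponding functions $\psi_j$ are $1$-Lipschitz, so almost surely they converge at every point of $X$ to some $\phi\in\Phi$. Since $|\psi_j(h)|\le\|h\|$, dominated convergence gives (3). ∎

**Lemma A.4.** *Let Assumptions 2.1 and 2.2 hold, let $\lambda=\lim\lambda_k$, and define $(u_i)$ by (4). For each $z\in X$ and $m\ge1$, almost surely,*
$$\limsup_{K\to\infty}\frac{\|x_K\|}{t_K}\le\frac{\mathbb E\|u_m\|}{m}.$$

*Proof.* Every nonexpansive map $U$ satisfies
$$\|Ux-z\|\le\|x-z\|+\|Uz-z\|. \tag{9}$$
Let $S_k=I+\lambda_kR_{\xi_k}$ and $E_k=\|S_{k+m-1}\cdots S_kz-z\|$. For $0\le r<m\le K$, split the steps from $x_r$ to $x_K$ into blocks of length $m$ and fewer than $m$ single steps. Applying (9) to each piece and averaging over $r$ gives
$$\|x_K-z\|\le\max_{r<m}\|x_r-z\|+\frac1m\sum_{k<K}E_k+\sum_{k=K-m}^{K-1}\lambda_k\|R_{\xi_k}z\|. \tag{10}$$
The last sum is $o(t_K)$ almost surely, by Lemma A.2 at the indices $K$ and $K-m$.

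Let $W=\sum_{i<m}\|R_{\xi_i}z\|$. Then $\|u_i\|\le W$ for $i\le m$. This is clear if $\lambda=0$. Otherwise it follows from (9), since $z+\lambda u_i$ is the orbit of $z$ with constant parameter $\lambda$.

Fix $k$, write $S_{k+i-1}\cdots S_kz=z+\lambda_kw_i$, and let $\tilde u_i=u_i\circ\theta^k$. Then $w_0=0$ and
$$w_{i+1}=w_i+\frac{\lambda_{k+i}}{\lambda_k}R_{\xi_{k+i}}(z+\lambda_kw_i).$$
Set $d_i=\|w_i-\tilde u_i\|$ and $\eta_k=(\lambda_k-\lambda)+(1-\lambda_{k+m}/\lambda_k)\in[0,2]$. As each $R_\xi$ is $2$-Lipschitz, we have for $i<m$
$$d_{i+1}\le d_i+2\|\lambda_kw_i-\lambda\tilde u_i\|+\Big(1-\frac{\lambda_{k+i}}{\lambda_k}\Big)\|\tilde u_{i+1}-\tilde u_i\|\le3d_i+2\eta_k\,W\circ\theta^k.$$
Therefore
$$E_k\le\lambda_k\|u_m\|\circ\theta^k+3^m\lambda_k\eta_k\,W\circ\theta^k.$$
Finally, $\sum_{k<K}\lambda_k\eta_k\le\sum_{k<K}\lambda_k(\lambda_k-\lambda)+m=o(t_K)$. The claim follows from (10) and Lemma A.2. ∎
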